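# Network Correlated Data Gathering With a Predictor at the Sink: Near Slepian–Wolf Cost From One Snapshot in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to gather one snapshot of arbitrarily correlated readings, $n$ bits in all, at the sink of a weighted network. Links are noiseless and two-way, bits in both directions are charged, and the nodes share random bits. Only the sink has a model of the data: a next-bit predictor, for an ordering of the nodes that is computed from the network. For every $0<\delta\le1$ we give a protocol on a spanning tree in which the sensors only compute parities. It errs with probability at most $\varepsilon$ on every input. If the predictor is exact, the expected cost is at most $(1+\delta)c_{SW}+K\log(n/\varepsilon)\,c_{MST}$. Here $c_{SW}$ is the Slepian–Wolf cost, $c_{MST}$ is the weight of a minimum spanning tree, and $K$ is polynomial in $1/\delta$. The expected running time is $(n/\varepsilon)^K$, which is polynomial for fixed $\delta$ and inverse polynomial $\varepsilon$. On one link, the protocol approaches the length of an arithmetic code for any predictor, although the encoder never sees the predictor. We prove that the order of the additive term is optimal in the worst case. We also prove that the exponent must grow with $1/\delta$ when the predictor is a black box.

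**Index Terms**—Correlated data gathering, interactive coding, one-shot source coding, sensor networks, shallow light tree, Slepian–Wolf coding.

## I. INTRODUCTION

### A. Correlated Data Gathering

The sensors of a network observe related quantities, and a sink has to learn all of their readings. Each bit sent over a link costs the weight of that link. Cristescu, Beferull-Lozano, Vetterli and Wattenhofer [1] describe two ways of using the correlation to reduce the total cost.

The first is Slepian–Wolf coding [2], [3]. It attains the least possible cost per snapshot, denoted by $c_{SW}$. It relies on long blocks of independent snapshots, on rates assigned from global knowledge, and on complex decoding.

The second is explicit communication, in which a node compresses its reading only against data that it has received. Coding is then simple, but the best tree is NP-hard to find, and complete readings must be carried through the network. Suppose that a reading takes $R$ bits on its own and $r$ bits given another one. The algorithm of [1] then costs at most $(1+\sqrt2)(r\,c_{SPT}+R\,c_{MST})$. Here $c_{SPT}$ is the sum of the distances to the sink, and $c_{MST}$ is the weight of a minimum spanning tree.

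We ask whether this choice is forced. Can a network come close to $c_{SW}$ on a single snapshot, for a general correlation structure, with sensors that know nothing about it and a sink that runs in polynomial time?

There are two obstacles. The first is computational. General one-shot codes send a hash of the data and let the decoder search all likely strings, which takes time exponential in the entropy. The second is the overhead of coding each sensor separately. Even one extra bit per sensor costs $c_{SPT}$. On a square grid of $N$ nodes this is of order $N^{3/2}$, whereas $c_{MST}$ is of order $N$. The overhead therefore dominates when the data are strongly correlated.

We remove both obstacles with feedback, which we pay for, and a small probability of error.

### B. Related Work

For long blocks of independent snapshots, the rates needed for gathering are given by cut conditions [4], [5] and can be attained by random linear coding [6]. The minimum cost was derived in [3]. It was extended to general coding schemes in [7], which also gives order-optimal explicit schemes for particular source models. Polar codes make Slepian–Wolf coding efficient for memoryless sources over small alphabets [8].

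For one snapshot and one link, interactive hashing needs about $H(X|Y)$ bits [9], [10]. Kozachinskiy [11] obtains $H(X|Y)+2\sqrt{H(X|Y)}+O(\log(1/\varepsilon))$, with a corresponding bound for each individual string. Bauwens and Zimand [12] give polynomial-time encoders for many sources, with a polylogarithmic overhead for each source. In [10]–[12] the decoder searches exhaustively.

In the asymmetric channels of Adler and Maggs [13], only the receiver knows the distribution. Their protocols can be computationally efficient, but the receiver's traffic is linear in the raw length of the data. In the version with $N$ sensors [14], [15], the sensors send $O(H+N)$ bits, where $H$ is the joint entropy, and the receiver's traffic is treated as cheap. Efficient one-way schemes are known for special priors, such as sets of independent samples [16] and Hamming errors in given subsets [17]. We know of no earlier polynomial-time protocol whose total traffic is close to the code length for an arbitrary sequential model.

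We use several known ideas. The decoder parses the data with a tree of likely continuations, as in Tunstall coding [18] and sequential decoding [19]. It tests at a quantile of its current beliefs, as in [20], and backtracks in a tree of intervals, as in noisy binary search [21]. The network is divided by the tour-cutting argument behind shallow light trees [22], [23], the trees that are also used in [1]. One of our lower bounds uses the argument of [24] of tabulating all the replies of one party. The main new ingredient is the potential function of Section IV. It lets the decoder direct the hashing at a communication cost that is only a small fraction of the information gained.

### C. Main Contributions

All our protocols assume noiseless two-way links, shared random bits, and a next-bit predictor $Q$ at the sink. Throughout, $K$ denotes a quantity bounded by a polynomial in $1/\delta$, which may change from one statement to the next.

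Our main result (Theorem 4) holds for every network and every joint distribution. If $Q$ is exact in an ordering that we compute from the network, one snapshot is gathered with error probability $\varepsilon$, in expected time $(n/\varepsilon)^K$, at expected cost

$$
(1+\delta)\,c_{SW}+K\log(n/\varepsilon)\,c_{MST}. \tag{1}
$$

The tree and the programs of the sensors do not depend on the distribution. An inexact predictor changes the cost, which follows its logarithmic loss, but does not affect the error guarantee.

The core is a result for one link (Theorem 3). Any string $x$ can be delivered within the same time bound with $(1+\delta)\log(1/Q(x))+K\log(n/\varepsilon)$ expected bits in total, when only the receiver can evaluate $Q$.

We also prove three lower bounds. The term $c_{SW}$ is needed on every instance, up to $2c_{MST}$, when $\varepsilon\le 1/n$ (Lemma 1). The term $\log(n/\varepsilon)\,c_{MST}$ is needed on some instances, even with unlimited computation (Theorem 1). With a black-box predictor, $n^{\Omega(1/\delta)}$ calls are needed (Theorem 2).

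We do not approximate the NP-hard tree problem of [1]. We avoid it by allowing a larger class of protocols. We also make no attempt to minimize the number of rounds.

### D. Outline of the Paper

Section II defines the model. Section III gives the lower bounds, with the two longer proofs in the Appendices. Section IV treats a single link and Section V treats a network. Section VI concludes.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected undirected graph with weights $w_e>0$, a sink $S$, and $N$ other nodes. Let $d(v)$ be the distance from $v$ to $S$. Each node $v\ne S$ holds a nonempty bit string $x_v$. The lengths are known and add up to $n\ge2$. The sink may hold side information $x_S$. Logarithms are to base 2.

In a *protocol*, each node runs a sequential program that depends on its reading and on a shared random string $\omega$. The program may send a bit on a link or wait for the next bit on a specified link. There is no clock, so delays and silence carry no information. All nodes halt with probability one, and the sink outputs an estimate of the readings. Each bit sent over $e$, in either direction, costs $w_e$.

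When the readings have a joint distribution $P$, put

$$
h(A)=H(X_A\mid X_{V\setminus A}),\qquad A\subseteq V\setminus\{S\}.
$$

The function $h(A)=H(X_V)-H(X_{V\setminus A})$ is nondecreasing in $A$. The *Slepian–Wolf cost* is

$$
c_{SW}=\int_0^\infty h(\{v:d(v)>t\})\,dt. \tag{2}
$$

By the chain rule, this is $\sum_v d(v)H(X_v\mid X_{<v})$ when the nodes are listed by increasing distance, as in [3]. Conditioning on earlier nodes always includes $X_S$.

Given an ordering of the nodes, concatenate their readings. A *predictor* $Q$ takes a prefix of this string, together with $x_S$, and returns a probability for the next bit. Products of these probabilities define $Q(x)$ and $Q(x_v\mid x_{<v})$. The predictor is *exact* if it returns the conditional probabilities of $P$. For example, hidden Markov and tree-structured models with small state spaces have polynomial-time exact predictors in every ordering, by dynamic programming.

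Running time counts calls to $Q$ and arithmetic operations on real numbers, including powers.

## III. LOWER BOUNDS AND COMPLEXITY

### A. The Slepian–Wolf Bound

We start with a one-shot form of the usual cut bound.

**Lemma 1 (Lower Bound):** A protocol with error probability at most $\varepsilon$ under $P$ has expected cost at least $c_{SW}-(1+\varepsilon n)c_{MST}$. A protocol with error probability at most $1/4$ on every input has expected cost at least $c_{MST}/4$.

*Proof:* Fix a nonempty $A\subseteq V\setminus\{S\}$. Given $\omega$ and $X_{V\setminus A}$, run the nodes outside $A$ in a fixed schedule, and record the bits they read from $A$. The possible records form a prefix-free set, and the record determines the output. By Fano's inequality, its expected length is at least $h(A)-1-\varepsilon n$.

A link $e=uv$ crosses the cut $\{d>t\}$ for a set of values $t$ of measure $|d(u)-d(v)|\le w_e$. Integrating over $0\le t<\max_v d(v)\le c_{MST}$ proves the first claim.

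For the second claim, fix an input. If no bit crosses the cut, the output stays the same when a reading in $A$ is changed, so it is wrong on one of the two inputs. This has probability at most $1/2$. Hence the expected link loads add up to at least $1/2$ on every cut. Nonnegative link values that add up to at least 1 on every cut have weight at least $c_{MST}/2$ [25], and the claim follows. ∎

### B. The Overhead of a Single Snapshot

The logarithm in (1) cannot be removed in general, even if $c_{SW}$ is multiplied by a large constant.

**Theorem 1 (Overhead):** Let $0<\varepsilon\le1/10$, and let $G$ be a star with $N$ unit links and the sink at the center. There is a source with readings of $\lceil\log(N/\varepsilon)\rceil$ bits, side information at the sink, and $c_{SW}=O(N)$, for which every protocol with error probability at most $\varepsilon$ has expected cost at least

$$
\frac N8\Big(\frac14\log\frac N\varepsilon-4\Big).
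$$

This holds even if all nodes know the distribution.

*Proof:* See Appendix A.

In this example $c_{MST}=N$ and $\log(n/\varepsilon)=\Theta(\log(N/\varepsilon))$.

### C. The Complexity of Decoding

**Theorem 2 (Calls to the Predictor):** Fix $0<\delta\le1$ and any constant $C$, and let $n$ be large enough. Consider one link, where only the sink has access to $Q$, and only through calls. No protocol has all three of the following properties for every $Q$ and every $x\in\{0,1\}^n$:

- its error probability is at most $1/n$;
- it exchanges at most $(1+\delta)\log(1/Q(x))+C\log n$ bits in expectation;
- it makes at most $n^{1/(3\delta)}$ calls in expectation.

*Proof:* See Appendix B.

## IV. CODING ALGORITHM FOR A SINGLE LINK

The sink can list all continuations of the decoded prefix that have probability at least $1/\mathrm{poly}(n)$. They form a tree of polynomial size. The sensor's string leaves this tree at some point, and learning that point is worth about $\log n$ bits, times a large constant of our choice.

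The difficulty is that neither party knows the depth of the exit. A hash of a shorter prefix may say little, while a hash of a longer prefix is useless to the sink. A plain binary search over the depths loses a factor of $\log n$. We therefore search for the depth and the string together.

### A. Finding the Exit From a Tree

We identify the vertices of a binary tree with bit strings. A *batch at position* $j$ consists of $b$ parities of the first $j$ bits of the sensor's string, taken over fresh uniformly random subsets. A vertex of depth $j$ *matches* the batch if it has the same parities. A vertex different from the sensor's prefix matches with probability $2^{-b}$.

**Lemma 2 (Exit Search):** Let $0<\eta\le1/20$ and $\lambda\ge\log n$. The sink holds a binary tree in which the root and all other internal vertices have two children. It also holds a distribution $\pi$ on the leaves, with all values at least $2^{-n^2}$. The sensor holds a string $y$ whose length is at least the depth of the tree and at most $n$. Let $u^*$ be the leaf that is a prefix of $y$.

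There is a protocol that outputs a leaf, equal to $u^*$ with probability at least $1-2^{-\lambda}$, and exchanges in expectation at most

$$
(1+6\eta)\log\frac1{\pi(u^*)}+K_0\lambda
$$

bits, where $K_0=O(\eta^{-3}\log(1/\eta))$. Both parties learn the depth of the output. The expected time is polynomial in $n$, $\lambda$, $1/\eta$ and the size of the tree.

We first describe the protocol. Its parameters are

$$
\kappa=\frac{\eta^2}{16},\qquad g=-\log\Big(1-\frac\kappa2\Big),\qquad s=\Big\lceil\log\frac1{\eta g}\Big\rceil,
$$

$$
k=1+\Big\lceil\frac{s+4}\eta\Big\rceil,\qquad b=k+s,\qquad \theta=\frac g{k-1}<1,\qquad \Delta=\lceil\log n\rceil,
$$

and an integer $t$ fixed at the end of the proof.

Both parties keep a pointer $I=(l,r]$ into the tree of dyadic intervals. Its root is $(0,2^\Delta]$, and an interval of length at least 2 has its two halves as children. For an interval other than the root, define

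$$
f_{(l,r]}(i)=\begin{cases}2,& i\le l,\\ 1-\eta/4,& l<i\le r,\\ 1+\kappa,& i>r.\end{cases}
$$

Let $\varphi_i$ be the product of $f_{I'}(i)$ over the intervals $I'$ on the path from the root to $I$, excluding the root and including $I$.

The sink also keeps a set of *live* leaves and a counter $\nu_i$ for each depth $i$. Let $W_i$ be the $\pi$-mass of the live leaves of depth $i$, and put

$$
a_i=\varphi_i\,2^{-\nu_i}\,W_i^{\theta},\qquad \Phi=\sum_{i=1}^n a_i,\qquad F(j)=\frac1\Phi\sum_{i\le j}a_i. \tag{3}
$$

A position $j$ is *low* if $F(j)<\kappa$, *high* if $F(j-1)>\eta$, and *good* otherwise. No position is both low and high.

The small exponent $\theta$ balances the two kinds of progress. Removing a fraction of about $\kappa$ from $\Phi$, by learning about the depth, counts as much as learning $k-1$ bits about the string.

**Algorithm 1** *Exit search:*

- Initially $I$ is the root, all leaves are live, and all counters are zero.
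- **Repeat** the first applicable step, where $I=(l,r]$ and $m=(l+r)/2$:
  - If $l$ is high or $r$ is low, move $I$ to its parent.
  - If $l$ or $r$ is good, test at that position.
  - If $m$ is good, test at $m$.
  - If $m$ is high, move to $(l,m]$. If $m$ is low, move to $(m,r]$.
- A **test at** $j$ proceeds as follows.
  - Let $p$ be the distribution on live leaves $u$ of depth $|u|\ge j$ with $p(u)$ proportional to $a_{|u|}\pi(u)/W_{|u|}$. A vertex of depth $j$ is *heavy* if the leaves that extend or equal it have $p$-mass greater than $2^{-k}$.
  - Request a batch at $j$. Every leaf of depth at least $j$ whose prefix of length $j$ does not match ceases to be live.
  - If some heavy internal vertex matches, increase $\nu_i$ by one for all $i\le j$.
  - While some heavy leaf has matched every batch of this test, request another batch at $j$, up to $t$ batches in all. If a heavy leaf matches all $t$, output it and stop.

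The sink has seven commands: three moves, three batch positions, and stop. Each takes three bits.

*Proof of Lemma 2:* The leaf $u^*$ always stays live, so $\Phi>0$. The first rule never applies at the root, since $0$ is not high and $2^\Delta$ is not low. If the first two rules do not apply, then $l$ is low and $r$ is high. Thus $F(l)<F(r-1)$, so $r-l\ge2$ and $m$ is an integer. A good position lies between 1 and the largest depth of a live leaf. Hence every step is well defined. The depth of the output is the position of the last batch, which the sensor knows.

Let $J=|u^*|$ and $\iota=\log(1/\pi(u^*))$. Call a test *final* if it is at $J$ and $u^*$ is heavy. This is determined before the parities are drawn, and a final test always stops the search. We use the potential

$$
\Psi=\log\Phi+\nu_J.
$$

Primes denote values after a step. We claim that, conditional on the past, every step other than a final test satisfies

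$$
\mathbb E[\Psi'-\Psi]\le-(1-3\eta)g. \tag{4}
$$

*Moves down.* Let $\mu_1,\mu_2,\mu_3$ be the fractions of $\Phi$ to the left of, inside, and to the right of the new interval. Its left end is low and its right end is high, so $\mu_1<\kappa$ and $\mu_2>\eta-\kappa$. Since $\eta^2/4=4\kappa$,

$$
\frac{\Phi'}\Phi=1+\mu_1-\frac\eta4\mu_2+\kappa\mu_3\le1+2\kappa-\frac\eta4(\eta-\kappa)\le1-\kappa.
$$

*Moves up.* Define the three fractions with respect to the interval being left. Then

$$
\frac{\Phi'}\Phi=\frac{\mu_1}2+\frac{\mu_2}{1-\eta/4}+\frac{\mu_3}{1+\kappa}\le1-\frac{\mu_1}2+\frac{\eta\mu_2}3-\frac{\kappa\mu_3}{1+\kappa}.
$$

If $l$ is high, then $\mu_1>\eta$ and the right side is at most $1-\eta/6$. If $r$ is low, then $\mu_2<\kappa$ and $\mu_3>1-\kappa$, and the right side is at most $1+\eta\kappa/3-\kappa(1-\kappa)/(1+\kappa)$. Both bounds are at most $1-\kappa/2=2^{-g}$. So every move satisfies (4).

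*Tests in which the prefix $y_{\le j}$ is a heavy vertex.* The test is not final, so this vertex is internal and $J>j$. It matches, so every $a_i$ with $i\le j$ is at least halved, while $\nu_J$ is unchanged. Therefore $\Phi'/\Phi\le1-F(j)/2\le2^{-g}$, and (4) holds.

*All other tests.* There are fewer than $2^k$ heavy vertices, and none equals $y_{\le j}$. Hence

$$
\mathbb E[\nu_J'-\nu_J]\le2^{k-b}=2^{-s}\le\eta g. \tag{5}
$$

Let $\sigma$ be the $p$-mass of the leaves that stay live. Leaves with prefix $y_{\le j}$ have mass at most $2^{-k}$, and each other leaf survives with probability $2^{-b}$. So $\mathbb E\sigma\le2^{1-k}$.

Put $\alpha=F(j-1)\le\eta$. The numbers $a_i/((1-\alpha)\Phi)$, for $i\ge j$ with $W_i>0$, form a probability distribution. The mean of $W_i'/W_i$ under it is exactly $\sigma$. By concavity of $z\mapsto z^\theta$,

$$
\Phi'/\Phi\le\alpha+(1-\alpha)\sigma^\theta.
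$$

By concavity again, $\mathbb E\sigma^\theta\le2^{-(k-1)\theta}=1-\kappa/2$. Thus $\mathbb E[\Phi'/\Phi]\le1-(1-\eta)\kappa/2$. Since $(\kappa/2)\log e\ge(1-\kappa/2)g$, we obtain

$$
\mathbb E\log(\Phi'/\Phi)\le-(1-\eta)\frac\kappa2\log e\le-(1-2\eta)g.
$$

Together with (5), this proves (4).

*Number of steps.* Initially $\Psi\le\log n\le\Delta$. The product $\varphi_J$ has at most $\Delta$ factors, each at least $1/2$. So at all times

$$
\Psi\ge\log a_J+\nu_J\ge-\Delta-\theta\iota.
$$

Let $\tau$ be the number of steps other than a final test. Sum (4) over those among the first $M$ steps, and let $M\to\infty$. This gives

$$
\mathbb E\tau\le\frac{\theta\iota+2\Delta}{(1-3\eta)g}=\frac{\iota}{(1-3\eta)(k-1)}+O(\Delta/\eta^2). \tag{6}
$$

*Error.* Since $\iota\le n^2$, the expected number of tests is at most

$$
\bar\tau=1+\frac{n^2+2\Delta}{(1-3\eta)g}.
$$

A given test outputs a wrong leaf with probability at most $2^{k-tb}$. We take $t=1+\lceil(\lambda+\log\bar\tau)/b\rceil$. The total error probability is then at most $\bar\tau\,2^{k-tb}\le2^{-\lambda}$.

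*Communication.* In a test that is not final, no heavy leaf equals $y_{\le j}$. The expected number of batches is thus at most

$$
1+\sum_{i\ge1}2^{k-ib}\le1+2^{1-s}\le1+\eta.
$$

A batch and its command take $b+3\le(1+\eta)(k-1)$ bits. So each step counted by $\tau$ takes at most $(1+\eta)^2(k-1)$ bits in expectation. The final test and the stop command take $t(b+3)+3=O(\lambda+k)$ bits. By (6), the total is at most

$$
\frac{(1+\eta)^2}{1-3\eta}\,\iota+O(k\lambda/\eta^2).
$$

The coefficient of $\iota$ is at most $1+6\eta$, and $k=O(\eta^{-1}\log(1/\eta))$. Each step takes polynomial time. ∎

### B. Decoding the Whole String

**Theorem 3 (Single Link):** Let $0<\delta\le1$ and $0<\varepsilon\le1/2$. There is a protocol with shared randomness, in which the sensor sends only parities and does not use $Q$, with the following properties. For every predictor $Q$ and every string $x$ of known length at most $n$:

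1. The sink outputs $x$ with probability at least $1-\varepsilon$.
2. The expected number of bits sent in both directions is at most
$$
(1+\delta)\min\{\log(1/Q(x)),\,n^2\}+K\log(n/\varepsilon).
$$
3. The expected running time is at most $(n/\varepsilon)^K$.

*Proof:* Replace each predicted probability $q$ by $(1-1/n)q+1/(2n)$, and call the resulting predictor $\tilde Q$. Since $(1-1/n)^n\ge1/4$,

$$
\log(1/\tilde Q(x))\le\log(1/Q(x))+2.
$$

Moreover, every string of at most $n$ bits has conditional $\tilde Q$-probability at least $(2n)^{-n}\ge2^{-n^2}$.

Put $\eta=\delta/20$, $\lambda=\lceil\log(n^4/\varepsilon)\rceil$ and $B=K_0\lambda/\eta$. The protocol runs in phases. Suppose that the sink has decoded a string $z$ with $|z|<|x|$. It builds the tree whose internal vertices are the strings $u$ with

$$
|z|+|u|<|x|\quad\text{and}\quad\tilde Q(u\mid z)>2^{-B}.
$$

It gives each leaf the weight $\pi(u)=\tilde Q(u\mid z)$, and these weights add up to one. The parties run Algorithm 1, with $y$ equal to $x$ without its first $|z|$ bits, and the sink appends the output to $z$. Lemma 2 applies even if $z$ is wrong, because the parties agree on $|z|$.

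There are at most $n$ phases, so some phase errs with probability at most $n2^{-\lambda}\le\varepsilon$.

In the absence of errors, the phases cut $x$ into a fixed sequence of pieces. Their values of $\log(1/\pi)$ add up to $\log(1/\tilde Q(x))$. Every value except the last is at least $B$, so that $K_0\lambda$ is at most $\eta$ times that value. The phases that start before any error therefore take at most

$$
(1+7\eta)\log(1/\tilde Q(x))+K_0\lambda
$$

bits in expectation. Phases that start after an error contribute at most

$$
n2^{-\lambda}\cdot n(2n^2+K_0\lambda)\le2+K_0\lambda.
$$

This proves the second property.

Each tree has at most $2^B$ internal vertices at each depth, and $2^B=(n/\varepsilon)^{O(K_0/\eta)}$. This proves the third property. ∎

## V. GATHERING ALGORITHM FOR A NETWORK

A parity of the readings of many sensors can be computed along a subtree with one bit per link. So a group of sensors can act as a single sensor. We form groups whose subtrees weigh little more than one path to the sink, and which are few enough for their overheads to add up to a multiple of $c_{MST}$.

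### A. Construction of the Clusters

We use the following result of Khuller, Raghavachari and Young [23]. For every $\gamma>0$, one can compute in polynomial time a spanning tree $T$ of weight at most $(1+2/\gamma)c_{MST}$ in which every node has distance $d_T(v)\le(1+\gamma)d(v)$ from $S$.

**Algorithm 2** *Gathering by clusters:*

- Put $\gamma=\delta/8$ and compute $T$. Walk around $T$ in depth-first order, starting and ending at $S$.
- **While** some node other than $S$ is unassigned:
  - Let $v_0$ be the first such node on the walk.
  - Form a cluster $C$ from $v_0$ and the nodes first visited within the next $\gamma d_T(v_0)$ units of length.
  - Put $D_C=d_T(v_0)$. Let $T_C$ be the subtree formed by the path from $S$ to $v_0$ and the walk from $v_0$ to the last node of $C$.
- Order the clusters by nondecreasing $D_C$. Fix any order within each cluster.
- **For each** cluster in turn, run the protocol of Theorem 3 on its concatenated readings, with $\gamma$ and $\varepsilon/n^3$ in place of $\delta$ and $\varepsilon$. The sink conditions $Q$ on the readings already decoded. Commands are sent down $T_C$. To produce a parity, each node of $T_C$ adds its own contribution, if any, to the bits from its children, and sends the sum modulo 2 to its parent.

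Every node of $T_C$ sees all commands for $C$. It therefore knows which random bits to use and when the turn of $C$ ends.

**Lemma 3 (Clusters):** Put $\beta=(1+\gamma)/(1-\gamma)$. Each $T_C$ has weight at most $(1+\gamma)D_C$. Each $v\in C$ satisfies $D_C\le\beta d(v)$. Finally, $\sum_CD_C\le6c_{MST}/\gamma^2$.

*Proof:* The first claim holds by construction. For $v\in C$, the triangle inequality gives $(1-\gamma)D_C\le d_T(v)\le(1+\gamma)d(v)$.

The part of the walk from the first node of $C$ to the first node of the next cluster formed has length at least $\gamma D_C$. For the last cluster formed, the same is true of the remaining walk back to $S$. These parts are disjoint, so $\gamma\sum_CD_C\le2(1+2/\gamma)c_{MST}$. ∎

### B. Total Cost

**Theorem 4 (Network):** Let $0<\delta\le1$ and $0<\varepsilon\le1/2$. The tree, the clusters and the ordering of Algorithm 2 depend only on the weighted graph, the sink and $\delta$. For every predictor $Q$ in this ordering and every input $x$, the sink outputs $x$ with probability at least $1-\varepsilon$, in expected time at most $(n/\varepsilon)^K$, and at expected cost at most

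$$
(1+\delta)\sum_{v\ne S}d(v)\log\frac1{Q(x_v\mid x_{<v})}+K\log(n/\varepsilon)\,c_{MST}. \tag{7}
$$

If the readings have distribution $P$ and $Q$ is exact, the expected cost is at most (1).

*Proof:* There are at most $n$ clusters, so some cluster is decoded wrongly with probability at most $\varepsilon/n^2$. The time bound follows from Theorem 3.

For a cluster $C$, we use the bound $\log(1/Q)$ of Theorem 3 if all earlier clusters are correct, and the bound $n^2$ otherwise. The expected number of protocol bits for $C$ is then at most

$$
(1+\gamma)\log\frac1{Q(x_C\mid x_{<C})}+K\log(n/\varepsilon).
$$

Each of these bits crosses every link of $T_C$ once, at a cost of at most $(1+\gamma)D_C$. Write $D(v)=D_C$ for $v\in C$. By Lemma 3, the expected total cost is at most

$$
(1+\gamma)^2\sum_vD(v)\log\frac1{Q(x_v\mid x_{<v})}+K\log(n/\varepsilon)\,c_{MST}, \tag{8}
$$

with a larger $K$. Now $D(v)\le\beta d(v)$ and $(1+\gamma)^2\beta\le1+\delta$, which gives (7).

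Suppose that $Q$ is exact. Since $D$ is nondecreasing along the ordering, the chain rule shows that the mean of the sum in (8) is

$$
\sum_vD(v)H(X_v\mid X_{<v})=\int_0^\infty h(\{v:D(v)>t\})\,dt.
$$

The set $\{D>t\}$ is contained in $\{d>t/\beta\}$, and $h$ is nondecreasing. By (2), the integral is at most $\beta c_{SW}$. ∎

In the two-rate model of [1], with a reading available at the sink, we have $c_{SW}=r\,c_{SPT}$. Theorem 4 lowers the coefficient of this term to $1+\delta$. It also replaces the factor $R$ in $R\,c_{MST}$ by $K\log(n/\varepsilon)$.

Lemma 1 turns Theorem 4 into an approximation guarantee against all protocols.

**Corollary 1:** Let $\varepsilon\le\min\{1/n,1/4\}$. Let $c_{opt}$ be the infimum of the expected cost under $P$ over all protocols that err with probability at most $\varepsilon$ on every input, even with $P$ known to all nodes and with unlimited computation. With an exact predictor, Algorithm 2 has expected cost at most

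$$
(1+\delta)c_{opt}+K\log(n/\varepsilon)\,c_{MST}.
$$

Its expected cost is also at most $K\log(n/\varepsilon)\,c_{opt}$.

*Proof:* Substitute $c_{SW}\le c_{opt}+2c_{MST}$ and $c_{MST}\le4c_{opt}$ in (1). ∎

### C. Constraints on the Link Rates

Because Theorem 4 holds for all weights, it also controls individual links. Rates that satisfy the Slepian–Wolf cut conditions nearly suffice for one snapshot, and the additive overhead can be placed on any one spanning tree.

**Corollary 2:** Let the rates $\rho_e\ge0$ add up to at least $h(A)$ over the links leaving $A$, for every $A\subseteq V\setminus\{S\}$. Let $T_0$ be any spanning tree. There is a protocol with error probability at most $\varepsilon$ in which the expected number of bits on each link $e$, under $P$, is at most

$$
y_e=(1+\delta)\rho_e+K\log(n/\varepsilon)\,\mathbf 1[e\in T_0].
$$

*Proof:* As the positive weights $w$ vary, Algorithm 2 with exact predictors produces only finitely many protocols, since there are finitely many choices of trees, clusters and orderings. Integrating the cut conditions as in Lemma 1 gives $c_{SW}\le\sum_ew_e\rho_e$. Also $c_{MST}\le\sum_{e\in T_0}w_e$.

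So for every positive $w$, one of these protocols has expected loads $z_e$ with $\sum_ew_e(z_e-y_e)\le0$. By continuity, this holds for every $w\ge0$. By the minimax theorem, some mixture of the protocols has $z_e\le y_e$ for all $e$. The nodes draw a protocol from this mixture with their shared random bits. ∎

The mixture depends on $P$, and we make no claim about the time needed to find it.

## VI. CONCLUSIONS

With feedback, shared randomness and a predictor at the sink, coming close to the Slepian–Wolf cost needs neither long blocks nor exhaustive decoding, and the sensors need no knowledge of the correlation. The additive price of working with one snapshot is a logarithmic number of bits on each link of a minimum spanning tree. Its order is optimal in the worst case.

Our decoder is polynomial for fixed $\delta$, but its exponent is $O(\delta^{-4}\log(2/\delta))$, against a lower bound of $\Omega(1/\delta)$. Closing this gap, reducing the number of rounds, and treating several sinks remain open.

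## APPENDIX A
## PROOF OF THEOREM 1

Let $m=2^{\lceil\log(N/\varepsilon)\rceil}$. The sink holds independent uniform values $Y_1,\dots,Y_N\in\mathbb Z_m$. Sensor $i$ holds $X_i=Y_i+Z_i$. The $Z_i$ are independent of each other and of $Y$, and

$$
\Pr[Z_i=z]=c\,(1+|z|)^{-2},
$$

where $|z|$ is the cyclic distance to zero. Then $c\ge1/3$ and $H(Z_i)=O(1)$, so $c_{SW}=O(N)$.

Put $t=\lfloor\frac14\log(N/\varepsilon)\rfloor-3$. If $t\le0$ there is nothing to prove. Otherwise put $s=8\cdot4^t\le m$, and suppose that the expected cost is at most $tN/8$.

Fix $\omega$. Let $\tau_i$ be the word, over four letters, that lists in order the bits the sink sends to and reads from sensor $i$. Let $A_i(\tau)$ be the set of readings with which sensor $i$ would behave as recorded in $\tau$. The sink's view consists of $Y$ and the words $\tau_i$. Given this view, the $X_i$ are independent, and $X_i$ is distributed as $Y_i+Z_i$ conditioned on lying in $A_i(\tau_i)$.

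Call a value $y$ *exposed* for sensor $i$ if, for some word $\tau$ of length at most $t$, the set $A_i(\tau)$ contains $y$ and no other value within distance $s$ of $y$. There are at most $2\cdot4^t$ such words, and each exposes at most $m/s$ values. So at most $m/4$ values are exposed.

Call sensor $i$ *ambiguous* if $A_i(\tau_i)$ contains both $Y_i$ and another value within distance $s$ of it. This happens whenever $Z_i=0$, the value $Y_i$ is not exposed, and $|\tau_i|\le t$. The first two events hold together with probability at least $\frac13\cdot\frac34=\frac14$.

Now average over $\omega$ as well. The expected number of sensors with $|\tau_i|>t$ is at most $N/8$. So the number $L$ of ambiguous sensors satisfies $\mathbb EL\ge N/8$.

The most likely reading of an ambiguous sensor is $Y_i$, and its conditional probability is at most $q=1/(1+(1+s)^{-2})$. By conditional independence, and by concavity of $1-q^L$ on $[0,N]$, the error probability is at least

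$$
\mathbb E[1-q^L]\ge\tfrac18(1-q^N).
$$

We have $(1+s)^2\le81\cdot16^t\le N/(50\varepsilon)$, so $q^{-N}\ge1+50\varepsilon$. The error probability is therefore at least

$$
\frac{50\varepsilon}{8(1+50\varepsilon)}>\varepsilon,
$$

a contradiction. The expected cost thus exceeds $tN/8$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Suppose that such a protocol exists for arbitrarily large $n$. Put

$$
m=\lceil\log n\rceil,\qquad b=\Big\lceil\frac{2\log n}{5\delta}\Big\rceil,\qquad M=\Big\lfloor\frac n{mb}\Big\rfloor.
$$

Divide the first $mMb$ positions into $m$ segments, each made of $M$ blocks of $b$ bits.

*The source.* We build a random predictor in $m$ stages. At stage $i$, choose an index uniformly from $\{1,\dots,M\}$. Extend the current prefix by uniformly chosen bits up to the start of the block with that index in segment $i$. The predictor assigns probability one to these bits. The block itself is *free*, meaning that each of its bits is predicted with probability $1/2$. This creates $2^b$ branches, and the construction continues independently in each.

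After stage $m$, complete each branch to length $n$ with uniformly chosen bits, again predicted with probability one. After a prefix of probability zero, the prediction is $1/2$.

Draw $X$ from the resulting $Q$, and let $J_1,\dots,J_m$ be the indices on its branch. Then $Q(X)=2^{-mb}$. Averaged over $Q$, the string $X$ is uniform and independent of these indices. By assumption, the expected communication is at most

$$
(1+\delta)mb+C\log n=mb+\big(\tfrac25+o(1)\big)m\log n. \tag{9}
$$

Given $Q$, the string $X$ has entropy $mb$. By the argument of Lemma 1, the sensor alone sends at least $mb-2$ bits in expectation. It remains to bound the bits sent by the sink.

Regard the output as one last call. Let $t_i$ be the first moment at which the sink submits a string that agrees with $X$ through the $i$th free block, and let $t_0$ be the start. Put

$$
a=\lceil\log^3n\rceil,\qquad q=n^{1/(3\delta)}\log n,\qquad c=\lfloor\tfrac12\log n\rfloor.
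$$

Let $\mathcal G$ be the event that the output is correct, the sensor sends at most $a$ bits, and the sink makes at most $q$ calls before its output. By Markov's inequality, $\Pr[\mathcal G]=1-o(1)$. Let $\mathcal E_i$ be the event that $\mathcal G$ holds and the sink sends at most $c$ bits between $t_{i-1}$ and $t_i$. We show that $\Pr[\mathcal E_i]=o(1)$, uniformly in $i$.

*The table of replies.* Let $\mathcal V$ consist of $\omega$, the part of $X$ before segment $i$, and all of the construction except the part that grows from the prefix of $X$ ending with free block $i-1$. For $i=1$, it is just $\omega$. Let $\xi_1,\dots,\xi_M$ be the blocks of $X$ in segment $i$. Given $\mathcal V$, these blocks are independent and uniform, and $J_i$ is uniform and independent of $X$.

The run up to $t_{i-1}$ is determined by $\mathcal V$ and $X$. For every string of at most $c$ bits that the sink might send after $t_{i-1}$, record the bits that the sensor would send, counted from the start of the run and truncated at $a$ bits. Call this table $\Theta$, and let it be empty if $t_{i-1}$ never occurs. The table is a function of $\mathcal V$ and $X$, and $H(\Theta)=O(a\sqrt n)$. Hence

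$$
I(\xi_{J_i};\Theta\mid\mathcal V,J_i,\xi_{<J_i})=\frac1M\sum_{j=1}^MI(\xi_j;\Theta\mid\mathcal V,\xi_{<j})\le\frac{H(\Theta)}M=o(1). \tag{10}
$$

*Simulating the sink.* Take the $2^b$ branches below free block $i$, and replace the one that $X$ follows by a fresh independent copy. Call the resulting collection $\mathcal W$. Given $J_i$, it is independent of $\mathcal V$ and $X$.

Simulate the sink from $\mathcal V$, $J_i$, $\xi_{<J_i}$, $\mathcal W$ and $\Theta$, for at most $q+1$ calls. Answer the calls from the first four items, and take the sensor's bits from $\Theta$. On $\mathcal E_i$, the simulation agrees with the true run up to $t_i$. So the contents of block $J_i$ of segment $i$ in the simulated calls form a list of at most $q+1$ strings that includes $\xi_{J_i}$. By (10) and Fano's inequality for lists,

$$
\Pr[\mathcal E_i]\,\big(b-\log(q+1)\big)\le1+o(1).
$$

Since $2/5>1/3$, the second factor tends to infinity. Thus $\Pr[\mathcal E_i]=o(1)$.

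The $m$ time intervals are disjoint, so the sink sends at least $(1-o(1))mc$ bits in expectation. The expected total is at least $mb+(\frac12-o(1))m\log n$, which contradicts (9). ∎
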